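# Removable Sets for Hamilton-Jacobi-Bellman Equations with Time-Measurable Data

Claude

*Autonomous unpublished manuscript*

**Abstract**

Weak solutions of the state constrained Hamilton-Jacobi-Bellman equation with time-measurable data are defined through the normals to their epigraph, outside a null set of times. We ask which subsets of space-time can be discarded in this way. Call a set *thin* if it contains no graph of a Lipschitz map defined on a compact set of times of positive measure. We consider data that are Lipschitz in the state and satisfy standard growth and convexity assumptions, and functions whose epigraph is locally absolutely continuous in time. We prove that the contingent inequalities can be omitted on a given set, for all such data, if and only if the set is thin. The relations for normals can be replaced by those for Fréchet subgradients, and the same criterion holds for them among $F_\sigma$ sets and Borel sets of $\sigma$-finite length. In space dimension at least three, the criterion fails for these relations on some thin Borel set of Hausdorff dimension one. Within the same two classes of sets, thinness also characterizes removability for locally Lipschitz viscosity solutions, for each strictly convex superlinear Hamiltonian depending only on the gradient.

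## 1 Introduction

In the theory of viscosity solutions [6], and in its extension to lower semicontinuous functions [2, 9], the Hamilton-Jacobi-Bellman (H-J-B) equation

$$-\partial_tW+\mathscr H(t,x,-\nabla_xW)=0$$

is tested at every point. When $\mathscr H$ is only measurable in time this is no longer meaningful. Ishii [11] dealt with the difficulty by adding primitives of integrable functions to the test functions. Frankowska, Plaskacz and Rzeżuchowski [10] kept a pointwise definition. They required the epigraph of $W(t,\cdot)$ to be absolutely continuous in $t$, and imposed the equation on all normals to $\operatorname{epi}W$ for almost every $t$. With this definition, Basco and Frankowska [4] proved uniqueness for infinite horizon problems with a state constraint $A$, under an outward pointing condition.

In [4] the equation is thus left untested on a set $C\times A$, where $C$ is a null set of times. It cannot be left untested on every Lebesgue null subset of space-time, since a convex kink may travel along a curve. This raises the question studied here: *on which sets may the equation be omitted?*

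A second question is tied to the first. The definition in [4] involves horizontal normals, which correspond to no subgradient. For continuous data they are eliminated by Rockafellar's approximation theorem [16]. For measurable data the approximating points may fall in the exceptional set, and the subdifferential formulation in [4, Corollary 5.3] is obtained under an additional hypothesis on these normals. Later work weakens the time regularity of the epigraph [3] or transfers the assumptions to the Hamiltonian [13], but keeps both the normals and the null set of times. For dynamics with one-sided limits in time, conditions imposed at every time are given in [5].

We show that the answer is governed by rectifiability. Call a set *thin* if it contains no graph of a Lipschitz map defined on a compact set of times of positive measure. Under the assumptions (h) of Section 3, and for functions with locally absolutely continuous epigraph, we prove the following.

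* The contingent inequalities can be omitted on a set $E$, for all data, exactly when $E$ is thin. No measurability of $E$ is needed.
* Horizontal normals are redundant. The subdifferential relations can be omitted on an $F_\sigma$ set, or on a Borel set of $\sigma$-finite length, exactly when it is thin.
* In space dimension $n\geqslant3$ there is a thin Borel set of dimension one on which the relations for normals cannot be omitted.

So two formulations which are equivalent modulo null sets of times [4, Proposition 4.9] have different removable sets. The subdifferential part of the positive results needs no convexity of the Hamiltonian. To our knowledge the criterion is new even for Lipschitz viscosity solutions of $-\partial_tW+|\nabla_xW|^2/2=0$.

Several ideas come from the differentiability theory of Lipschitz functions. Lemma 4.1 is a space-time version of the width function of Alberti, Csörnyei and Preiss [1], see also [12, Lemma 2.4]. Forcing an iteration to converge by increasing a bounded directional derivative goes back to Preiss [15]. The special role of $F_\sigma$ purely unrectifiable sets for typical Lipschitz functions was found by Dymond and Maleva [8]. Our last example is inspired by the functions with few points of differentiability of Csörnyei, Preiss and Tišer [7], and uses Nash's spirals [14].

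The paper is organized as follows. Section 2 collects notation and definitions. The main results are stated in Section 3, and the positive ones are proved in Section 4. Section 5 treats Lipschitz continuous solutions and contains the counterexamples.

## 2 Preliminaries

We write $\mu$ for the Lebesgue measure on $\mathbb R$, $B(z,r)$ for closed balls, $\mathbb B=B(0,1)$, and $d_S$ for the distance from a set $S$. *Length* means one-dimensional Hausdorff measure. The contingent cone to $S\subset\mathbb R^k$ at $z\in S$ is $T_S(z)$. Its negative polar $T_S(z)^-$ consists of the *normals* to $S$ at $z$, that is, of those $\zeta$ for which

$$\langle\zeta,y-z\rangle\leqslant o(|y-z|)\quad\text{as } y\to z,\ y\in S.\tag{1}$$

For $\varphi:\mathbb R^k\to\mathbb R\cup\{+\infty\}$ and $z\in\operatorname{dom}\varphi$, we denote by $\partial_-\varphi(z)$ and $\partial_+\varphi(z)$ the Fréchet subdifferential and superdifferential. The contingent epiderivative is

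$$D_\uparrow\varphi(z)(w)=\liminf_{h\to0+,\,w'\to w}\frac{\varphi(z+hw')-\varphi(z)}h,$$

and its epigraph is $T_{\operatorname{epi}\varphi}(z,\varphi(z))$. Every normal $(p,q)$ to $\operatorname{epi}\varphi$ at $(z,\varphi(z))$ has $q\leqslant0$, and $(p,-1)$ is a normal if and only if $p\in\partial_-\varphi(z)$ [17, Theorem 8.9]. Normals with $q=0$ are called *horizontal*. A locally Lipschitz function has no nonzero horizontal normals.

**Definition 2.1.** A set-valued map $P$ from an interval to $\mathbb R^k$, with nonempty closed images, is *locally absolutely continuous* if the following holds. For every compact subinterval $I$, compact $K\subset\mathbb R^k$ and $\varepsilon>0$, there is $\delta>0$ such that

$$\sum_i\max\Big\{\sup_{P(s_i)\cap K}d_{P(t_i)},\ \sup_{P(t_i)\cap K}d_{P(s_i)}\Big\}<\varepsilon$$

for every finite family of nonoverlapping intervals $[s_i,t_i]\subset I$ of total length less than $\delta$. Here $\sup\emptyset=0$.

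Such a map has closed graph. The points of $P(t)$ nearest to points of $K$ stay bounded for $t\in I$, so $t\mapsto d_{P(t)}|_K$ is absolutely continuous with values in $C(K)$. Differentiating its variation, we get $\ell\in L^1(I;\mathbb R^+)$ such that

$$d_{P(t)}(z)\leqslant\Big|\int_s^t\ell\,\Big|\qquad\forall\,s,t\in I,\ z\in P(s)\cap K.\tag{2}$$

We say that $W(t,x)$ has *locally absolutely continuous epigraph* if $t\rightsquigarrow\operatorname{epi}W(t,\cdot)$ is locally absolutely continuous. Such a function is lower semicontinuous. Locally Lipschitz functions have this property.

**Definition 2.2.** A *fragment* in $\mathbb R\times\mathbb R^k$ is a set $\{(t,\gamma(t)):t\in\Theta\}$, where $\Theta\subset\mathbb R$ is compact, $\mu(\Theta)>0$, and $\gamma:\Theta\to\mathbb R^k$ is Lipschitz. A set is *thin* if it contains no fragment.

Recall that a function of bounded variation, being differentiable a.e., is Lipschitz on some compact subset of positive measure of any given measurable set of positive measure. Hence a Borel set $E$ is thin if and only if $\mu\{t:(t,\gamma(t))\in E\}=0$ for every absolutely continuous arc $\gamma$.

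The sets $C\times\mathbb R^k$ with $\mu(C)=0$ are thin, and so are purely 1-unrectifiable sets. A compact thin set may meet every time of an interval, as does the graph of a continuous function that is nowhere approximately differentiable. If $E$ is thin, then so is $E\times\mathbb R\subset\mathbb R\times\mathbb R^{k+1}$.

## 3 Main Results

Let $A\subset\mathbb R^n$ be closed and nonempty, and let $U:[0,\infty)\rightsquigarrow\mathbb R^l$ be measurable with nonempty closed images. The value function $V(t_0,x_0)$ is the infimum of $\int_{t_0}^\infty L(t,x(t),u(t))\,dt$ over the trajectory-control pairs of

$$x'(t)=f(t,x(t),u(t)),\quad u(t)\in U(t)\ \text{ a.e.},\qquad x(t_0)=x_0,\quad x([t_0,\infty))\subset A,$$

with $\inf\emptyset=+\infty$. The Hamiltonians are

$$H(t,x,p,q)=\sup_{u\in U(t)}\big(\langle f(t,x,u),p\rangle-qL(t,x,u)\big),\qquad\mathscr H(t,x,p)=H(t,x,p,1).$$

We denote by (h) the following assumptions, called (h)′ in [4].

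**(h)** The maps $f(\cdot,x,\cdot)$ and $L(\cdot,x,\cdot)$ are Lebesgue-Borel measurable, and $L$ is bounded below by a function of $t$ integrable on $[0,\infty)$. There are $c,c_1\in L^1_{\rm loc}([0,\infty);\mathbb R^+)$ such that for a.e. $t$, all $x,y\in\mathbb R^n$ and all $u\in U(t)$:

(i) $|f(t,x,u)|+|L(t,x,u)|\leqslant c(t)(1+|x|)$;

(ii) $|f(t,x,u)-f(t,y,u)|+|L(t,x,u)-L(t,y,u)|\leqslant c_1(t)|x-y|$;

(iii) the set $(f,L)(t,x,U(t))$ is closed, and its sum with $\{0\}\times[0,\infty)$ is convex.

The remaining assumptions of [4] are used only to identify a weak solution with $V$.

**(c)** We have $\limsup_{t\to\infty}\frac1t\int_0^t(c+c_1)<\infty$, and $|f|+|L|\leqslant c_2(t)$ for a.e. $t$, all $x\in\partial A$ and $u\in U(t)$, where $c_2\in L^1_{\rm loc}$. The integrals of $c_1$ and $c_2$ over $J\subset[0,\infty)$ tend to zero uniformly as $\mu(J)\to0$. Moreover, there are $\eta,r>0$ and $M\geqslant0$ with the following property. For a.e. $t$, all $y\in\partial A+\eta\mathbb B$ and all $v\in f(t,y,U(t))$ with $\inf_{\nu\in\mathcal N_y}\langle\nu,v\rangle\leqslant0$, some $w\in f(t,y,U(t))\cap B(v,M)$ satisfies

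$$\min\{\langle\nu,w\rangle,\langle\nu,w-v\rangle\}\geqslant r\qquad\forall\,\nu\in\mathcal N_y.$$

Here $\mathcal N_y$ is the set of unit Clarke normals to $A$ at points of $\partial A\cap B(y,\eta)$.

Let $W:[0,\infty)\times A\to\mathbb R\cup\{+\infty\}$, extended by $+\infty$ for $x\notin A$. At a point $(t,x)\in\operatorname{dom}W$ with $t>0$ we consider three conditions.

**(D)** There is $\bar u\in U(t)$ with $D_\uparrow W(t,x)(1,f(t,x,\bar u))\leqslant-L(t,x,\bar u)$. If $x\in\operatorname{int}A$, then also $D_\uparrow W(t,x)(-1,-f(t,x,u))\leqslant L(t,x,u)$ for all $u\in U(t)$.

**(N)** For all $(p_t,p_x,q)\in T_{\operatorname{epi}W}(t,x,W(t,x))^-$ we have $-p_t+H(t,x,-p_x,-q)\geqslant0$, with equality if $x\in\operatorname{int}A$.

**(S)** For all $(p_t,p_x)\in\partial_-W(t,x)$ we have $-p_t+\mathscr H(t,x,-p_x)\geqslant0$, with equality if $x\in\operatorname{int}A$.

At each point, (D) implies (N) and (N) implies (S). A condition holds *outside* $E$ if it holds at every $(t,x)\in\operatorname{dom}W\setminus E$ with $t>0$. Following [4], $W$ is a *weak solution* if (N) holds outside $C\times A$ for some $C$ with $\mu(C)=0$.

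**Theorem 3.1** ([4, Proposition 4.9 and Theorem 3.3]). *Assume* (h).

*(a) A weak solution with locally absolutely continuous epigraph satisfies* (D) *outside $C\times A$ for some $C$ with $\mu(C)=0$.*

*(b) Assume also* (c). *Let $W$ be lower semicontinuous, with $\operatorname{dom}V(t,\cdot)\subset\operatorname{dom}W(t,\cdot)\neq\emptyset$ for all large $t$ and*

$$\lim_{t\to\infty}\ \sup_{y\in\operatorname{dom}W(t,\cdot)}|W(t,y)|=0.$$

*Then $W=V$ if and only if $W$ is a weak solution with locally absolutely continuous epigraph.*

Our first result enlarges the exceptional set and removes the horizontal normals.

**Theorem 3.2.** *Assume* (h), *and let $W$ have locally absolutely continuous epigraph. Then the following statements are equivalent:*

*(i) $W$ is a weak solution;*

*(ii)* (D) *holds outside some thin set;*

*(iii)* (S) *holds outside $E\cup(C\times A)$ for some thin $F_\sigma$ set $E$ and some $C$ with $\mu(C)=0$.*

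*In particular, under the assumptions of Theorem 3.1(b), $W=V$ if and only if $W$ has locally absolutely continuous epigraph and satisfies (ii) or (iii).*

The second result shows that neither thinness nor some restriction on the set in (iii) can be dispensed with. Let $\mathscr H_0:\mathbb R^n\to\mathbb R$ be strictly convex and superlinear, with $\mathscr H_0(0)=0$, and let $L_0\geqslant0$ be its Fenchel conjugate. For $M>0$ consider the problem

$$A=\mathbb R^n,\qquad U(t)=M\mathbb B,\qquad f(t,x,u)=u,\qquad L(t,x,u)=L_0(u).\tag{$P_M$}$$

It satisfies (h) and (c), and $V=0$ as soon as $M\mathbb B$ meets $\partial\mathscr H_0(0)$.

**Theorem 3.3.** *Let $\mathscr H_0$ be as above.*

*(a) For every fragment $E\subset(0,\infty)\times\mathbb R^n$ there are a problem $(P_M)$ with $V=0$ and a bounded Lipschitz function $W\neq0$, vanishing for large $t$, which satisfies* (D) *outside $E$.*

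*(b) If $n\geqslant3$, there are a thin Borel set $E$ of Hausdorff dimension one, a problem $(P_M)$ with $V=0$, and a bounded Lipschitz function $W\neq0$, vanishing for large $t$, which satisfies* (N) *outside $E$.*

Call $E\subset(0,\infty)\times\mathbb R^n$ *removable* for one of the three conditions if, for all data satisfying (h), every function with locally absolutely continuous epigraph that satisfies the condition outside $E$ is a weak solution.

**Corollary 3.4.**

*(i) An arbitrary set is removable for* (D) *if and only if it is thin.*

*(ii) An $F_\sigma$ set, or a Borel set of $\sigma$-finite length, is removable for* (N) *if and only if it is thin. The same holds for* (S).

*(iii) If $n\geqslant3$, some thin Borel set of Hausdorff dimension one is removable neither for* (N) *nor for* (S).

**Remarks 3.5.**

(i) Taking $E=\emptyset$ in Theorem 3.2(iii), we see that the hypothesis on horizontal normals in [4, Corollary 5.3] is superfluous.

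(ii) Absolute continuity cannot be replaced by continuity. For $f=0$ and $L=0$, a Cantor function of $t$ satisfies (D) outside a null set of times.

(iii) We do not know whether Corollary 3.4(iii) holds for $n=1,2$, and we do not describe all Borel sets that are removable for (N).

## 4 Proofs

The following lemma is proved in the Appendix.

**Lemma 4.1.** *Let $I=[a,b]$, let $F\subset I\times\mathbb R^k$ be compact and thin, and let $\varepsilon>0$. There is a function $\psi(t,z)$, smooth near $I\times\mathbb R^k$, such that*

$$0\leqslant\psi\leqslant\varepsilon,\qquad|\nabla_z\psi|\leqslant\varepsilon,\qquad0\leqslant\partial_t\psi\leqslant1,\qquad\partial_t\psi=1\ \text{ on }F.$$

The next proposition is the central step. It shows that the minimizers of a function on a moving set can be pushed off a thin $F_\sigma$ set, for almost all times at once.

**Proposition 4.2.** *Let $I=[a,b]$, let $P:I\rightsquigarrow\mathbb R^k$ be locally absolutely continuous, and let $K\subset\mathbb R^k$ be compact and convex, with $P(t)\cap K\neq\emptyset$ for all $t\in I$. Let $\Phi\in C^\infty(\mathbb R^k)$, put $m_0(t)=\min_{P(t)\cap K}\Phi$, and suppose that for some $\varepsilon>0$*

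$$t\in I,\quad z\in P(t)\cap K,\quad\Phi(z)\leqslant m_0(t)+2\varepsilon\quad\Longrightarrow\quad B(z,\varepsilon)\subset K.\tag{3}$$

*Then for every thin $F_\sigma$ set $E\subset\mathbb R\times\mathbb R^k$ there is an absolutely continuous $m:I\to\mathbb R$ with $|m-m_0|\leqslant\varepsilon$ and the following property. For a.e. $t\in I$ there are $z\in P(t)\cap K$ and $(\tau,\zeta)\in T_{\operatorname{graph}P}(t,z)^-$ such that*

$$(t,z)\notin E,\qquad\tau\leqslant m'(t)+\varepsilon,\qquad|\zeta+\nabla\Phi(z)|\leqslant\varepsilon.$$

*Proof.* **Step 1: perturbed minima.** Let $\mathcal X$ be the space of $\varphi\in C(I\times K)$ such that $\nabla_z\varphi$ is continuous on $I\times K$ and $t\mapsto\varphi(t,\cdot)$ is a primitive of some $\partial_t\varphi\in L^1(I;C(K))$. Write $\|\cdot\|$ for the norm of $L^1(I;C(K))$, and set

$$[\varphi]=\max_{I\times K}\big(|\varphi|+|\nabla_z\varphi|\big)+\operatorname*{ess\,sup}_{t\in I}\max_{z\in K}\max\{-\partial_t\varphi(t,z),0\}.$$

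This quantity is subadditive. It does not control the positive part of $\partial_t\varphi$.

Let $[\varphi]\leqslant\varepsilon$. Denote by $m_\varphi(t)$ the minimum of $\Phi+\varphi(t,\cdot)$ on $P(t)\cap K$, and by $Z_\varphi(t)$ the set of minimizers. Then $|m_\varphi-m_0|\leqslant\varepsilon$, and by (3) we have $B(z,\varepsilon)\subset K$ for $z\in Z_\varphi(t)$. Take $\ell$ from (2) and $\Lambda=\max_K|\nabla\Phi|+\varepsilon$. If $z\in Z_\varphi(t)$ and $|\int_s^t\ell|\leqslant\varepsilon$, a point of $P(s)$ nearest to $z$ lies in $K$. Therefore

$$m_\varphi(s)-m_\varphi(t)\leqslant\varphi(s,z)-\varphi(t,z)+\Lambda\Big|\int_s^t\ell\,\Big|.\tag{4}$$

So $m_\varphi$ is absolutely continuous, and $Z_\varphi$ has closed graph.

Let $t\in(a,b)$ be a point of differentiability of $m_\varphi$ and a Lebesgue point of $\ell$ and of the $C(K)$-valued map $\partial_t\varphi$. Almost every $t$ is such a point. Let $z\in Z_\varphi(t)$. Dividing (4) by $t-s$ and letting $s\to t-$, we get

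$$\partial_t\varphi(t,z)\leqslant m_\varphi'(t)+\Lambda\ell(t).\tag{5}$$

Moreover, $\varphi$ is differentiable at $(t,z)$. The function $(s,y)\mapsto\Phi(y)+\varphi(s,y)-m_\varphi(s)$ is nonnegative on $\operatorname{graph}P$ near $(t,z)$ and vanishes there at $(t,z)$. By (1),

$$\big(m_\varphi'(t)-\partial_t\varphi(t,z),\ -\nabla\Phi(z)-\nabla_z\varphi(t,z)\big)\in T_{\operatorname{graph}P}(t,z)^-.$$

It is thus enough to find $\varphi\in\mathcal X$ with $[\varphi]\leqslant\varepsilon$ such that $\{t\}\times Z_\varphi(t)$ misses $E$ for a.e. $t$, and to take $m=m_\varphi$.

**Step 2: a bounded functional.** Call $\varphi$ *regular* if it is smooth, $[\varphi]<\varepsilon$, and $Z_\varphi(t)$ is a singleton $\{z_\varphi(t)\}$ for a.e. $t$.

If $\varphi$ is smooth and $[\varphi]<\varepsilon$, then $\varphi+\langle\xi,\cdot\rangle$ is regular for almost every small $\xi\in\mathbb R^k$. Indeed, for fixed $t$ the minimum is a concave function of $\xi$ and every minimizer is a supergradient of it, so the minimizer is unique for a.e. $\xi$. The minimum is jointly continuous in $(t,\xi)$, so the pairs with several minimizers form an $F_\sigma$ set, and Fubini's theorem applies.

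By compactness of $P(t)\cap K$, if regular functions $\varphi_i$ converge uniformly to a regular $\varphi$, then $z_{\varphi_i}\to z_\varphi$ a.e. For regular $\varphi$ define

$$\mathcal J(\varphi)=\int_I\partial_t\varphi(t,z_\varphi(t))\,dt.$$

By (5),

$$\mathcal J(\varphi)\leqslant\mathcal J_0:=m_0(b)-m_0(a)+2\varepsilon+\Lambda\int_I\ell.\tag{6}$$

**Step 3: leaving one compact set.** Let $F\subset E\cap(I\times K)$ be compact, and put $\beta(\varphi)=\mu\{t:(t,z_\varphi(t))\in F\}$. We claim that for every regular $\varphi$ and $\eta>0$ there is a regular $\tilde\varphi$ with

$$[\tilde\varphi-\varphi]<\eta,\qquad\beta(\tilde\varphi)<\eta,\qquad\|\partial_t(\tilde\varphi-\varphi)\|\leqslant\mathcal J(\tilde\varphi)-\mathcal J(\varphi)+3\eta.\tag{7}$$

Put $\delta=\eta/\mu(I)$. We first show that for every regular $\varphi$ and $\alpha>0$ there is a regular $\hat\varphi$ with

$$[\hat\varphi-\varphi]<\alpha,\qquad\|\partial_t(\hat\varphi-\varphi)\|\leqslant\delta\beta(\varphi)+\alpha,\qquad\mathcal J(\hat\varphi)\geqslant\mathcal J(\varphi)+\delta\beta(\hat\varphi)-\alpha.\tag{8}$$

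Let $\Theta=\{t:(t,z_\varphi(t))\in F\}$, and choose $\chi\in C^\infty(\mathbb R;[0,1])$ with $\delta\int_I|\chi-\mathbf 1_\Theta|<\alpha/2$. Let $\psi_i$ be given by Lemma 4.1 with $1/i$ in place of $\varepsilon$. For large $i$, Step 2 provides $\xi_i\to0$ such that

$$\varphi_i(t,z)=\varphi(t,z)+\delta\chi(t)\psi_i(t,z)+\langle\xi_i,z\rangle$$

is regular. We have $\partial_t(\varphi_i-\varphi)=\delta\chi\,\partial_t\psi_i+o(1)$ uniformly, and $[\varphi_i-\varphi]\to0$. Hence the first two inequalities in (8) hold for $\hat\varphi=\varphi_i$ with $i$ large.

Let $\Theta_i=\{t:(t,z_{\varphi_i}(t))\in F\}$. Since $z_{\varphi_i}\to z_\varphi$ a.e. and $F$ is closed, $\mu(\Theta_i\setminus\Theta)\to0$. Using the continuity of $\partial_t\varphi$ and the properties of $\partial_t\psi_i$, we obtain

$$\mathcal J(\varphi_i)\geqslant\mathcal J(\varphi)+\delta\int_{\Theta_i}\chi+o(1)\geqslant\mathcal J(\varphi)+\delta\mu(\Theta_i)-\frac\alpha2+o(1).$$

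This proves (8).

Now apply (8) repeatedly, starting from $\varphi^0=\varphi$ and taking $\alpha=2^{-j}\eta$ to produce $\varphi^j$. Then $[\varphi^j-\varphi]<\eta$ and

$$\delta\sum_{i=1}^j\beta(\varphi^i)\leqslant\mathcal J(\varphi^j)-\mathcal J(\varphi)+\eta,\qquad\|\partial_t(\varphi^j-\varphi)\|\leqslant\delta\sum_{i=0}^{j-1}\beta(\varphi^i)+\eta.$$

By (6), $\beta(\varphi^j)\to0$. Since $\delta\beta(\varphi^0)\leqslant\eta$, the function $\tilde\varphi=\varphi^j$ satisfies (7) for large $j$.

**Step 4: leaving $E$.** Write $E\cap(I\times K)$ as an increasing union of compact sets $F_i$, $i\geqslant1$, and let $\varphi_0$ be regular. Given $\varphi_{i-1}$ and positive numbers $\rho_1,\dots,\rho_{i-1}$, obtain $\varphi_i$ from (7) with

$$\varphi=\varphi_{i-1},\qquad F=F_i,\qquad\eta=2^{-i}\min\{1,\rho_1,\dots,\rho_{i-1}\}.$$

Then choose $\rho_i>0$ so small that the set

$$\Delta_i=\big\{t\in I:\ \exists\,z\in P(t),\ (t,z)\in F_i,\ \Phi(z)+\varphi_i(t,z)\leqslant m_{\varphi_i}(t)+2\rho_i\big\}$$

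has measure less than $2^{-i}$. This is possible because, as $\rho_i\downarrow0$, these compact sets decrease to the set of times at which $\{t\}\times Z_{\varphi_i}(t)$ meets $F_i$.

The last inequality in (7) telescopes, and (6) gives

$$\sum_i\|\partial_t(\varphi_i-\varphi_{i-1})\|\leqslant\mathcal J_0-\mathcal J(\varphi_0)+3<\infty.$$

Also $\varphi_i$ and $\nabla_z\varphi_i$ converge uniformly. Hence the limit $\varphi$ belongs to $\mathcal X$, and $[\varphi]\leqslant\varepsilon$. Since $|\varphi-\varphi_i|\leqslant\rho_i$, the set $\{t\}\times Z_\varphi(t)$ misses $F_i$ whenever $t\notin\Delta_i$. By the Borel-Cantelli lemma, for a.e. $t$ this happens for all large $i$. Thus $\{t\}\times Z_\varphi(t)$ misses $E$ for a.e. $t$. □

We deduce a statement on one-sided inequalities, in which the Hamiltonian need not be convex. Let $O\subset\mathbb R^n$ be open, and let $\Gamma$ be either $\mathbb R^n\times(-\infty,0)$ or $\mathbb R^n\times(-\infty,0]$. Call $G:(0,\infty)\times O\times\Gamma\to\mathbb R$ *admissible* if:

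* $G$ is measurable in $t$;
* for a.e. $t$, it is continuous in $(x,p,q)$ and positively homogeneous of degree one in $(p,q)$;
* $t\mapsto\max_Q|G(t,\cdot)|$ is locally integrable for every compact $Q\subset O\times\Gamma$.

**Theorem 4.3.** *For every admissible $G$ there is a null set $C_G$, empty if $G$ is continuous, with the following property. Let $W:(0,\infty)\times\mathbb R^n\to\mathbb R\cup\{+\infty\}$ have locally absolutely continuous epigraph, let $E$ be a thin $F_\sigma$ set, and let $\sigma\in\{-1,1\}$. Suppose that for a.e. $t$ and all $x\in O$ with $(t,x)\in\operatorname{dom}W\setminus E$,*

$$\sigma p_t+G(t,x,p_x,-1)\geqslant0\qquad\forall\,(p_t,p_x)\in\partial_-W(t,x).$$

*Then for all $t\notin C_G$ and all $x\in O$ with $(t,x)\in\operatorname{dom}W$,*

$$\sigma p_t+G(t,x,p_x,q)\geqslant0\qquad\forall\,(p_t,p_x,q)\in T_{\operatorname{epi}W}(t,x,W(t,x))^-\ \text{ with }(p_x,q)\in\Gamma.$$

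*Proof.* Let $\mathcal Q$ be a countable family of compact subsets of $O\times\Gamma$ which contains a base of relative neighborhoods of each point. Put $g_Q(t)=\max_QG(t,\cdot)$. Let $C_G$ be the set of times at which $G(t,\cdot)$ is not continuous, or which are not Lebesgue points of some $g_Q$ with $Q\in\mathcal Q$.

The argument is local in time, so by reversing time we may assume $\sigma=1$. Put $P(t)=\operatorname{epi}W(t,\cdot)$. Fix $t_0\notin C_G$ and $x_0\in O$ with $v_0=W(t_0,x_0)$ finite. Let $(p_t,p,q)$ be a normal to $\operatorname{epi}W$ at $(t_0,x_0,v_0)$ with $(p,q)\in\Gamma$, and let $Q\in\mathcal Q$ be a neighborhood of $(x_0,p,q)$. Take $\kappa\in(0,1)$ so small that $Q$ contains all $(x,p',q')$ with

$$|x-x_0|\leqslant\kappa,\qquad|p'-p|\leqslant2\kappa,\qquad q-2\kappa\leqslant q'\leqslant q.\tag{9}$$

For $r\in(0,\kappa)$ set $K=B(x_0,r)\times[v_0-2,v_0+r]$. If $r$ is small, then for $|t-t_0|\leqslant r$ every $(x,v)\in P(t)\cap K$ satisfies $v\geqslant v_0-1$ and

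$$p_t(t-t_0)+\langle p,x-x_0\rangle+q(v-v_0)\leqslant\frac\kappa2\big(|t-t_0|+|x-x_0|+(v-v_0)_+\big).\tag{10}$$

The bound $v\geqslant v_0-1$ follows from lower semicontinuity. For $q<0$, (10) holds because $(p_t,p)/|q|\in\partial_-W(t_0,x_0)$. For $q=0$, it follows from (1) applied to the point $(t,x,\max\{v,v_0\})\in\operatorname{epi}W$.

Fix such an $r$. For small $h\in(0,r)$ put $I=[t_0-h,t_0]$ and

$$\Phi(x,v)=-\langle p,x-x_0\rangle-q(v-v_0)+\kappa\sqrt{|x-x_0|^2+h^2}+\kappa h\log\big(1+e^{(v-v_0)/h}\big).$$

Then $\Phi(x_0,v_0)\leqslant2\kappa h$, $|\nabla_x\Phi+p|\leqslant\kappa$ and $0<\partial_v\Phi+q<\kappa$. By (10), for $t\in I$ and $(x,v)\in P(t)\cap K$,

$$\Phi(x,v)\geqslant p_t(t-t_0)-\frac{\kappa h}2+\frac\kappa2\big(|x-x_0|+(v-v_0)_+\big).\tag{11}$$

By (2), $d_{P(t)}(x_0,v_0)\to0$ as $t\to t_0$. So for small $h$ the sets $P(t)\cap K$, $t\in I$, are nonempty, and $\sup_Im_0\leqslant o(1)$ as $h\to0$. Together with (11) and $v\geqslant v_0-1$, this shows that (3) holds for all $\varepsilon\leqslant\kappa h$ once $h$ is small. Choose such an $\varepsilon>0$ with $\varepsilon<\min_K(\partial_v\Phi+q)$.

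Apply Proposition 4.2 to the set $E\times\mathbb R$. For a.e. $t\in I$ we get $(x,v)\in P(t)\cap K$ with $(t,x)\notin E$, and a normal $(\tau,p',q')$ to $\operatorname{epi}W$ at $(t,x,v)$, such that $\tau\leqslant m'(t)+\kappa$, (9) holds, and $q'<q\leqslant0$.

Since $q'<0$, the vector $(0,0,-1)$ is not tangent to $\operatorname{epi}W$ at $(t,x,v)$. Hence $v=W(t,x)$ and $(\tau,p')/|q'|\in\partial_-W(t,x)$. The hypothesis and homogeneity give $\tau+G(t,x,p',q')\geqslant0$ for a.e. $t\in I$, and so

$$m'(t)\geqslant-\kappa-g_Q(t)\quad\text{for a.e. }t\in I.$$

On the other hand $m(t_0)\leqslant3\kappa h$, and $m(t_0-h)\geqslant-p_th-2\kappa h$ by (11). Integrating over $I$, we find

$$p_t+6\kappa+\frac1h\int_{t_0-h}^{t_0}g_Q(t)\,dt\geqslant0.$$

Let $h\to0$, then $\kappa\to0$, and finally let $Q$ shrink to $(x_0,p,q)$. □

*Proof of Theorem 3.2.* The implication $(i)\Rightarrow(ii)$ is Theorem 3.1(a), because $C\times A$ is thin.

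To prove $(iii)\Rightarrow(i)$, take $\Gamma=\mathbb R^n\times(-\infty,0]$. By (h), the function $G(t,x,p,q)=H(t,x,-p,-q)$ is admissible. Apply Theorem 4.3 first to $G$, with $O=\mathbb R^n$ and $\sigma=-1$, and then to $-G$, with $O=\operatorname{int}A$ and $\sigma=1$. This gives (N) outside a null set of times.

It remains to prove $(ii)\Rightarrow(iii)$. Let (D) hold outside a thin set $E_0$. By the Scorza-Dragoni theorem there is an increasing sequence of compact sets $\Theta_i\subset(0,\infty)$, with union of full measure, such that $\mathscr H$ is continuous on $\Theta_i\times\mathbb R^n\times\mathbb R^n$ and $|f(t,x,u)|\leqslant i(1+|x|)$ for $t\in\Theta_i$, $u\in U(t)$. Put $M_i=1+i(1+i)$.

For $i\geqslant1$, rational $\varepsilon,r>0$ and $\sigma=\pm1$, let $F(i,\varepsilon,r,\sigma)$ be the set of $z=(t,x)\in\Theta_i\times A$ with the following properties. We have $|x|+|W(z)|\leqslant i$, and $B(x,1/i)\subset A$ if $\sigma=-1$. Moreover, some $p=(p_t,p_x)$ with $|p|\leqslant i$ satisfies

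$$W(y)\geqslant W(z)+\langle p,y-z\rangle-\varepsilon|y-z|\quad\text{for all } y\in(0,\infty)\times\mathbb R^n\text{ with }|y-z|<r,\tag{12}$$

$$\sigma\big(-p_t+\mathscr H(t,x,-p_x)\big)\leqslant-2\varepsilon M_i.\tag{13}$$

This set is compact. Indeed, let $z_j\to z$ be points of it. Passing to a subsequence, the corresponding vectors converge to some $p$, and $W(z_j)\to w$. Lower semicontinuity gives $W(z)\leqslant w$, while (12) at $z_j$ with $y=z$ gives $W(z)\geqslant w$. So all the conditions pass to the limit.

The set is also contained in $E_0$. By (12), $D_\uparrow W(z)(e)\geqslant\langle p,e\rangle-\varepsilon|e|$ for all $e$. If (D) held at $z$, then taking $e=\pm(1,f(t,x,u))$, for which $|e|\leqslant M_i$, we would obtain $\sigma(-p_t+\mathscr H(t,x,-p_x))\geqslant-\varepsilon M_i$. This contradicts (13).

The union $E$ of these countably many sets is therefore a thin $F_\sigma$ set. If (S) fails at $(t,x)$ and $t\in\bigcup_i\Theta_i$, then $(t,x)\in F(i,\varepsilon,r,\sigma)$ for a suitable $\sigma$, with first $i$ large, then $\varepsilon$ small, and then $r$ small. So (iii) holds.

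The last assertion follows from Theorem 3.1(b). □

*Proof of Corollary 3.4.* By inner regularity, a Borel set of $\sigma$-finite length is the union of an $F_\sigma$ set and a set of zero length. The latter projects onto a null set of times. So the sufficiency of thinness in (i) and (ii) follows from Theorem 3.2. The functions in Theorem 3.3, which is proved in the next section, are not weak solutions by Theorem 3.1(b). This gives the remaining assertions. □

## 5 Lipschitz Continuous Solutions

In this section $\mathscr H$ is a continuous Hamiltonian. A function $W$ is a viscosity *supersolution at* $(t,x)$ if $-p_t+\mathscr H(t,x,-p_x)\geqslant0$ for all $(p_t,p_x)\in\partial_-W(t,x)$. It is a *subsolution at* $(t,x)$ if the opposite inequality holds on $\partial_+W(t,x)$.

**Theorem 5.1.** *Let $E\subset(0,\infty)\times\mathbb R^n$ be an $F_\sigma$ set or a Borel set of $\sigma$-finite length. Then the following statements are equivalent:*

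*(i) $E$ is thin;*

*(ii) for every continuous $\mathscr H(t,x,p)$, every locally Lipschitz function on $(0,\infty)\times\mathbb R^n$ which is a supersolution (respectively, subsolution) outside $E$ is one everywhere;*

*(iii) for some strictly convex superlinear $\mathscr H_0(p)$, every Lipschitz function on $(0,\infty)\times\mathbb R^n$ which is a viscosity solution outside $E$ is one everywhere.*

*If $n\geqslant3$, then for each strictly convex superlinear $\mathscr H_0$ the property in (iii) fails for some thin Borel set of Hausdorff dimension one.*

The counterexamples are lower envelopes of solutions issued from a set of sources. Let $\mathscr H_0$ and $L_0$ be as in Section 3, and put $L_\Lambda=\max_{|u|\leqslant\Lambda}L_0(u)$.

**Lemma 5.2.** *Let $\Sigma\subset[0,\infty)\times\mathbb R^n\times\mathbb R$ be compact and nonempty, and let $\Lambda,\Lambda'>0$. Suppose that for every $(s,y,v)\in\Sigma$ and $t>s$, either $v+\Lambda'(t-s)\geqslant0$, or there is $(s',y',v')\in\Sigma$ with*

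$$s'\geqslant t,\qquad|y'-y|\leqslant\Lambda(s'-s),\qquad v'+L_\Lambda(s'-t)\leqslant v+\Lambda'(t-s).$$

*Then there are a problem $(P_M)$ with $V=0$ and a bounded Lipschitz function $W\leqslant0$, vanishing for large $t$, such that:*

*(a) $W(s,y)\leqslant v$ for all $(s,y,v)\in\Sigma$;*

*(b)* (D) *holds at every $(t,x)$ with $t>0$ and $(t,x,W(t,x))\notin\Sigma$;*

*(c) $W$ is everywhere a subsolution for $\mathscr H_0$, and the Hamiltonian of $(P_M)$ coincides with $\mathscr H_0$ at $-p_x$ for every subgradient $(p_t,p_x)$ of $W$.*

*Proof.* For $\kappa>0$ let $\Pi=\{\mathscr H_0\leqslant\kappa\}$ and $R=\max_{p\in\Pi}|p|$. By superlinearity $R=o(\kappa)$ as $\kappa\to\infty$, so we may fix $\kappa>\Lambda'+\Lambda R$. Let $M$ be a Lipschitz constant of $\mathscr H_0$ on $(R+1)\mathbb B$. Then $V=0$, and the Hamiltonian of $(P_M)$ equals $\mathscr H_0$ on $R\mathbb B$. Define

$$w_{s,y,v}(t,x)=v+\max_{p\in\Pi}\big(\langle p,y-x\rangle+(t-s)\mathscr H_0(p)\big),\qquad W=\min\Big\{0,\min_{(s,y,v)\in\Sigma}w_{s,y,v}\Big\}.$$

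The functions $w_{s,y,v}$ are uniformly Lipschitz, with constant $R$ in $x$, and $w_{s,y,v}\geqslant v$. For $t\geqslant s$ we have $w_{s,y,v}(t,x)\geqslant v+\kappa(t-s)$, with equality at $x=y$. So $W$ is bounded and Lipschitz, vanishes for large $t$, and satisfies (a) and the second part of (c).

By Fenchel's inequality, $W(t,x)\leqslant W(t+h,x+hu)+hL_0(u)$ for all $h>0$ and $u\in\mathbb R^n$. Hence $W$ is a subsolution everywhere.

The maximizer $p$ in the definition of $w_{s,y,v}(t,x)$ is unique unless $x=y$ and $t\geqslant s$. For $t<s$ this follows from strict concavity. For $t\geqslant s$ and $x\neq y$, both terms are maximal at the point of the strictly convex set $\Pi$ with outer normal $y-x$, and the first term is maximal only there. Where the maximizer is unique, $w_{s,y,v}$ is differentiable with gradient $(\mathscr H_0(p),-p)$.

We claim that $W(t,y)<w_{s,y,v}(t,y)$ for $t>s$. In the first alternative of the hypothesis this follows from $W\leqslant0$ and $\kappa>\Lambda'$. In the second, put $u=(y'-y)/(s'-s)$. For $p\in\Pi$,

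$$\langle p,y'-y\rangle+(t-s')\mathscr H_0(p)=(t-s)\langle p,u\rangle+(s'-t)\big(\langle p,u\rangle-\mathscr H_0(p)\big)\leqslant\Lambda R(t-s)+L_\Lambda(s'-t).$$

Thus $W(t,y)\leqslant w_{s',y',v'}(t,y)\leqslant v+(\Lambda'+\Lambda R)(t-s)$, which proves the claim.

Consequently, if $(t,x,W(t,x))\notin\Sigma$, then $W$ is touched from above at $(t,x)$ by a function, either $0$ or some $w_{s,y,v}$, which is differentiable there with gradient $(\mathscr H_0(p),-p)$ for some $p\in\Pi$. It follows that

$$D_\uparrow W(t,x)(1,u)\leqslant\mathscr H_0(p)-\langle p,u\rangle,\qquad D_\uparrow W(t,x)(-1,-u)\leqslant\langle p,u\rangle-\mathscr H_0(p)\leqslant L_0(u).$$

The first right-hand side equals $-L_0(u)$ for $u\in\partial\mathscr H_0(p)\subset M\mathbb B$. This gives (b). □

*Proof of Theorem 3.3(a).* Let $E=\{(s,\gamma(s)):s\in\Theta\}$ with $\gamma$ $\Lambda$-Lipschitz, and put $a=\min\Theta$, $b=\max\Theta$. Define

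$$v(s)=L_\Lambda(b-s)-\Lambda'\mu(\Theta\cap[s,b]),\qquad\Sigma=\{(s,\gamma(s),v(s)):s\in\Theta\},$$

with $\Lambda'$ so large that $v(a)<0$. For $t>b$ the first alternative in Lemma 5.2 holds. For $s<t\leqslant b$ the second holds with $s'=\min(\Theta\cap[t,b])$. The resulting function satisfies (D) outside $E$, and $W(a,\gamma(a))<0$. □

*Proof of Theorem 3.3(b).* **Step 1: a Cantor family of arcs.** Let $\Omega=\{-1,1\}^{\mathbb N}$ and $\theta_j=1/j$. We construct integers $N_j$ and, for $\omega\in\Omega$, smooth maps $\gamma_j:[0,1]\to\mathbb R^3\subset\mathbb R^n$ and $g_j:[0,1]\to\mathbb R$ which depend only on $\omega_1,\dots,\omega_j$. Start with

$$N_0=1,\qquad\gamma_0(t)=(2t,0,0),\qquad g_0(t)=2t-1,\qquad X_0=0,\qquad h_0=0.$$

Suppose that stage $j-1$ is defined and $\gamma_{j-1}'$ does not vanish. Choose smooth orthonormal fields $a_j,b_j:[0,1]\to\mathbb R^3$ orthogonal to $\gamma'_{j-1}$ and depending only on $\omega_1,\dots,\omega_{j-1}$. Put $\varepsilon_j=1/(1+X_{j-1}^2)$. Choose a multiple $N_j\geqslant2^{j+1}N_{j-1}$ of $N_{j-1}$ so large that, for all $\omega$,

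$$|a_j'|+|b_j'|+|\varepsilon_j'|+|h_{j-1}'|\leqslant2^{-j-1}N_j\quad\text{on }[0,1].\tag{14}$$

With $\lambda_j=2\pi N_j$ and $r_j=\theta_j/\lambda_j$, define

$$\nu_j=a_j\cos\lambda_jt+b_j\sin\lambda_jt,\qquad s_j=\omega_j\sin2\lambda_jt,\qquad c_j=\omega_j\cos2\lambda_jt,$$

$$\gamma_j=\gamma_{j-1}+\omega_jr_j\nu_j,\qquad g_j=g_{j-1}+r_j\varepsilon_js_j,\qquad X_j=X_{j-1}+2\theta_jc_j,$$

$$h_j=\Big(c_j,\ \ s_j+s_j^2-\tfrac12,\ \ \omega_j(1+s_j)\nu_j\Big)\in\mathbb R\times\mathbb R\times\mathbb R^3.$$

Up to an error of at most $2^{-j}$, the vector $\gamma_j'-\gamma_{j-1}'$ has length $\theta_j$ and is orthogonal to $\gamma_{j-1}'$. By induction,

$$1\leqslant|\gamma_j'|\leqslant2+\sum_i\big(\theta_i^2/2+2^{-i}\big)<4,$$

so the construction continues. By (14) and Taylor's formula,

$$\big|g_j'-g_{j-1}'-(\arctan X_j-\arctan X_{j-1})\big|\leqslant2\theta_j^2+2^{-j}.$$

Hence $|g_j'|\leqslant2+\pi/2+\pi^2/3+1<8$.

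The uniform limits $\gamma^\omega$ and $g^\omega$ are therefore Lipschitz with constants $4$ and $8$, and $g^\omega(0)=-1$, $g^\omega(1)=1$. Note that $2\sum_{i>j}r_i\leqslant2^{-j}r_j$. So if $\omega$ and $\omega'$ first differ at the index $j$, then

$$|\gamma^{\omega'}-\gamma^\omega+2\omega_jr_j\nu_j|\leqslant2^{-j}r_j,\qquad|g^{\omega'}-g^\omega+2r_j\varepsilon_js_j|\leqslant2^{-j}r_j,\tag{15}$$

where $\nu_j,\varepsilon_j,s_j$ correspond to $\omega$. In particular $|\gamma^{\omega'}-\gamma^\omega|\geqslant r_j$ on $[0,1]$.

**Step 2: the function and the set.** The compact set

$$\Sigma=\{(t,\gamma^\omega(t),g^\omega(t)):t\in[0,1],\ \omega\in\Omega\}$$

satisfies the hypothesis of Lemma 5.2 with $\Lambda=4$ and $\Lambda'=8$. For $t\leqslant1$ take $s'=t$ and the same $\omega$, and for $t>1$ use $g^\omega(1)=1$. Let $W$ be the resulting function. Then $W\neq0$, since $g^\omega(0)=-1$.

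Let $E$ be the set of points at which (S) fails. As $W$ is Lipschitz, (N) holds outside $E$. By Lemma 5.2(b) and $W\leqslant0$, every point of $E$ has the form $(t,\gamma^\omega(t))$ with

$$0<t<1,\qquad W(t,\gamma^\omega(t))=g^\omega(t),\qquad\partial_-W(t,\gamma^\omega(t))\neq\emptyset.\tag{16}$$

The set $E$ is Borel. Indeed, for compact $Q$, the set $\partial_-W(z)$ meets $Q$ if and only if for every rational $\varepsilon>0$ there is a rational $r>0$ such that (12) holds for some $p\in Q$. This is an $F_{\sigma\delta}$ condition on $z$, and the vectors violating (S) form an open set.

For every $j$, the set $E$ lies within distance $2r_{j+1}$ of $2^j$ graphs of $4$-Lipschitz arcs. Since $2^jr_{j+1}^\alpha\to0$ for all $\alpha>0$, its Hausdorff dimension is at most one. It is exactly one, because otherwise $W$ would be a weak solution, contrary to Theorem 3.1(b).

It remains to show that $E$ is thin. Suppose that it contains a fragment $\{(t,\gamma(t)):t\in\Theta\}$, with $\gamma$ $\Lambda_1$-Lipschitz. For $t\in\Theta$ let $\omega(t)$ be the unique element of $\Omega$ with $\gamma(t)=\gamma^{\omega(t)}(t)$.

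**Step 3: a fragment rarely changes branch.** If $\omega(s)$ and $\omega(t)$ first differ at the index $j$, then

$$r_j\leqslant|\gamma^{\omega(s)}(t)-\gamma^{\omega(t)}(t)|\leqslant(\Lambda_1+4)|t-s|.\tag{17}$$

Thus $(\omega_1,\dots,\omega_j)$ is locally constant on $\Theta$. Call the bounded components of $\mathbb R\setminus\Theta$ *gaps*, and let $n_j$ be the number of gaps whose endpoints have addresses first differing at $j$. By (17), $\sum_jn_jr_j\leqslant\Lambda_1+4$.

Call the intervals $[i/N_j,(i+1)/N_j)\subset[0,1)$ *$j$-intervals*. A $j$-interval is *mixed* if $(\omega_1,\dots,\omega_j)$ is not constant on its intersection with $\Theta$. By compactness and local constancy, a mixed $j$-interval contains a gap counted in $n_1+\dots+n_j$. So the union $Y_j$ of the mixed $j$-intervals satisfies $\mu(Y_j)\leqslant(n_1+\dots+n_j)/N_j$. Since $\theta_j/N_j=2\pi r_j$,

$$\sum_j\theta_j\mu(Y_j)\leqslant2\pi\sum_in_i\sum_{j\geqslant i}r_j\leqslant4\pi(\Lambda_1+4).$$

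Therefore

$$\sum_j\theta_j\mathbf 1_{Y_j}(t)<\infty\quad\text{for a.e. }t.\tag{18}$$

**Step 4: a martingale.** Write $h_j^\omega$ to display the dependence on $\omega$. On each $j$-interval $J$ put $\tilde h_j=h_j^{\omega(t_J)}$ for some $t_J\in\Theta\cap J$, using any $\omega$ if $\Theta\cap J=\emptyset$. Then $|\tilde h_j|\leqslant4$, and $\tilde h_j(t)=h_j^{\omega(t)}(t)$ for $t\in\Theta\setminus Y_j$.

Let $\mathbb E_j$ denote averaging over $j$-intervals. If $a_j$ and $b_j$ were constant on $J$, then $\tilde h_j$ would have zero mean on $J$. So (14) gives $|\mathbb E_j\tilde h_j|\leqslant2^{-j}$. By (14) with index $j+1$, also $|\tilde h_j-\mathbb E_{j+1}\tilde h_j|\leqslant2^{-j}$.

The functions $\mathbb E_{j+1}\tilde h_j-\mathbb E_j\tilde h_j$ are uniformly bounded martingale differences, and $\sum\theta_j^2<\infty$. By the martingale convergence theorem, $\sum\theta_j\tilde h_j$ converges a.e. In view of (18), we can fix $t\in\Theta$ such that, with $\omega=\omega(t)$,

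$$\sum_j\theta_jh_j^\omega(t)\quad\text{converges}.\tag{19}$$

**Step 5: there is no subgradient at $(t,\gamma^\omega(t))$.** All functions are now evaluated at this $t$ and $\omega$. By the first component of (19), $X_j$ converges, so $\varepsilon_j\to\varepsilon_\infty>0$.

By (16) there is $(p_t,p_x)\in\partial_-W(t,\gamma^\omega)$. Let $\omega'$ be obtained from $\omega$ by changing the sign of $\omega_j$. By Lemma 5.2(a) and (16), as $j\to\infty$,

$$g^{\omega'}-g^\omega\geqslant W(t,\gamma^{\omega'})-W(t,\gamma^\omega)\geqslant\langle p_x,\gamma^{\omega'}-\gamma^\omega\rangle-o(r_j).$$

Dividing by $2r_j$ and using (15), we get $\varepsilon_\infty s_j-\omega_j\langle p_x,\nu_j\rangle\leqslant o(1)$. Multiplying by $1+s_j\in[0,2]$ gives

$$\varepsilon_\infty\Big(s_j+s_j^2-\frac12\Big)-\big\langle p_x,\omega_j(1+s_j)\nu_j\big\rangle\leqslant-\frac{\varepsilon_\infty}2+o(1).$$

Multiply by $\theta_j$ and sum over $j$. The left-hand series converges by (19), while the right-hand one diverges to $-\infty$ because $\sum\theta_j=\infty$. This contradiction shows that $E$ is thin. □

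*Proof of Theorem 5.1.* Assume (i). As in the proof of Corollary 3.4, $E$ is contained in the union of a thin $F_\sigma$ set and a set $C\times\mathbb R^n$ with $\mu(C)=0$. For supersolutions, apply Theorem 4.3 with

$$\Gamma=\mathbb R^n\times(-\infty,0),\qquad\sigma=-1,\qquad G(t,x,p,q)=|q|\,\mathscr H(t,x,p/q).$$

Here $C_G=\emptyset$. For subsolutions, apply the same argument to $-W$ and the Hamiltonian $-\mathscr H(t,x,-p)$. Thus (ii) holds, and (ii) clearly implies (iii).

For the remaining assertions we may assume $\mathscr H_0(0)=0$, after adding a linear function of $t$ to the solutions. By Lemma 5.2(c), the functions constructed in the proof of Theorem 3.3 are viscosity solutions for $\mathscr H_0$ outside the corresponding sets. They are bounded, Lipschitz and nonzero, and they vanish for large $t$. By the uniqueness theorem for the Cauchy problem [6], applied in reversed time, they are not viscosity solutions everywhere. Part (a) of Theorem 3.3 thus gives $(iii)\Rightarrow(i)$, and part (b) gives the last assertion. □

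## Appendix

*Proof of Lemma 4.1.* For $\delta\in(0,1)$ let $F_\delta$ be the open $\delta$-neighborhood of $F$, and put $J=[a-1,b+1]$. For $(t,z)\in J\times\mathbb R^k$ define

$$w_\delta(t,z)=\sup_\gamma\Big\{\int_{a-1}^t\big(\mathbf 1_{F_\delta}(s,\gamma(s))-\varepsilon|\gamma'(s)|\big)\,ds-\varepsilon|\gamma(t)-z|\Big\},$$

where the supremum is over Lipschitz arcs $\gamma:J\to\mathbb R^k$. Then $w_\delta\geqslant0$, and $w_\delta$ is $\varepsilon$-Lipschitz in $z$.

Stopping $\gamma$ at time $t$ shows that $w_\delta(t+h,z)\geqslant w_\delta(t,z)$ for $h>0$. The inequality $|\gamma(t)-z|\leqslant|\gamma(t+h)-z|+\int_t^{t+h}|\gamma'|$ shows that $w_\delta(t+h,z)\leqslant w_\delta(t,z)+h$. Equality holds here if $[t,t+h]\times\{z\}\subset F_\delta$, as one sees by moving from $\gamma(t)$ straight to $z$ in an arbitrarily short time and staying there. Hence $w_\delta$ is Lipschitz, $0\leqslant\partial_tw_\delta\leqslant1$ a.e., and $\partial_tw_\delta=1$ a.e. on $F_\delta$.

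We claim that $w_\delta\leqslant\varepsilon$ for some $\delta$. Otherwise there are $\delta_i\to0$ and arcs $\gamma_i$ of total variation at most $\mu(J)/\varepsilon$ such that the sets

$$\Theta_i=\{s\in J:(s,\gamma_i(s))\in F_{\delta_i}\}$$

have measure greater than $\varepsilon$. The arcs are uniformly bounded because their graphs meet $F_{\delta_i}$. By Helly's theorem we may assume that they converge pointwise to a function $\gamma$ of bounded variation.

The set $\Theta=\limsup_i\Theta_i$ has measure at least $\varepsilon$, and $(s,\gamma(s))\in F$ for $s\in\Theta$ because $F$ is closed. Since $\gamma$ is Lipschitz on a compact subset of $\Theta$ of positive measure, $F$ contains a fragment. This contradiction proves the claim.

For such a $\delta$, the convolution of $w_\delta$ with a mollifier of radius $\delta/2$ has the required properties. □
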